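# Learning Depth Two Neural Networks with Constant Fan-in and Unbounded Weights from Gaussian-Perturbed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for learning depth two neural networks with a threshold output and hidden nodes of constant fan-in. It needs no bound on the weights and no margin. Our assumption is on the inputs: each one is an arbitrary point of $[-1,1]^N$, fixed in advance, plus Gaussian noise of standard deviation $\sigma$. For networks with $k$ threshold or ReLU hidden nodes, the expected number of mistakes in $T$ correctly labeled trials is at most $\varepsilon T+\mathrm{poly}(N,k,1/\sigma,1/\varepsilon)$. In the batch model this gives polynomial-time learning under the Gaussian perturbation of every distribution on the cube.

More generally, the hidden nodes may compute any Borel functions of constantly many inputs, provided that the output changes only polynomially often along each axis-parallel line. The algorithm learns the restriction of the network to a random grid, on which it is exactly a halfspace, although no example ever falls on that grid.

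## 1 Introduction

This paper asks whether depth two networks with small hidden nodes can be learned in time polynomial in their size. Such a network has $N$ inputs, $k$ hidden nodes which read at most $d$ inputs each, and a threshold gate as output node. The fan-in $d$ is a constant.

Auer, Kwek, Maass and Warmuth [AKMW96] learn these networks, for threshold hidden nodes, by running a multiplicative update over all candidate hidden nodes. Their bounds are polynomial in the $L_1$-norm $U$ of the output weights and in the inverse of the separation $\gamma$ at the output node. But a threshold gate with $k$ inputs may require $U/\gamma=2^{\Omega(k\log k)}$ [Hås94]. For a single neuron, linear programming removes this dependence. For depth two networks we know of no polynomial-time algorithm which does so, even when $d=1$ and the network is a weighted vote of decision stumps. The same paper also asks for more general hidden nodes, in particular piecewise linear and logistic ones.

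The obvious reduction to linear programming fails. If each axis is cut into $r$ intervals, then the network becomes approximately a halfspace over $D\approx (Nr)^d$ features. The approximation can mislabel a fraction of order $1/r$ of the examples. Known polynomial-time algorithms for general halfspaces tolerate only a fraction of about $(\log D)/D$ of arbitrary errors [KL93], so a finer grid does not help.

We overcome this difficulty in the setting of smoothed analysis [ST04]. In the *on-line model*, an arbitrary sequence $\mathbf m_1,\mathbf m_2,\ldots\in[-1,1]^N$ is fixed in advance and hidden from the learner. In trial $t$ the learner sees
$$\mathbf x_t=\mathbf m_t+\sigma\mathbf e_t,$$
where the $\mathbf e_t$ are independent standard Gaussian vectors. It predicts a label and then receives $y_t\in\{\pm1\}$. The label may depend on everything up to trial $t$, but not on later perturbations. In the *batch model*, the $\mathbf m_t$ are drawn independently from an arbitrary unknown distribution on the cube. We then call the distribution of $\mathbf x_t$ *$\sigma$-perturbed*.

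We show that in both models, networks with threshold, ReLU or other fixed piecewise polynomial hidden nodes can be learned to error $\varepsilon$ in time polynomial in $N$, $k$, $1/\sigma$ and $1/\varepsilon$. All weights are arbitrary reals. Logistic hidden nodes are covered when their input weights are polynomially bounded integer multiples of a common unit. Compared with [AKMW96], we pay with the perturbation, a polynomial rather than logarithmic dependence of the mistake bound on $N$, and an additive term $\varepsilon T$.

The perturbation neither creates a margin nor makes the inputs nearly independent. For example, let the $\mathbf m_t$ be vertices of the cube and let the hidden nodes compute the signs of the inputs. For small $\sigma$ this is essentially the problem of learning an arbitrary Boolean halfspace under an arbitrary distribution.

Our method is as follows. We cut the input space into small cells and place a random product grid in each cell. On the grid points the network is *exactly* a halfspace $\mathbf w$ in polynomial dimension. We never see their labels. However, the inputs are almost uniform inside a cell, so one example gives a nearly unbiased estimate of the low-order correlations of the labels on that cell's grid. These correlations define a linear inequality which $\mathbf w$ satisfies even if the decision boundary passes through the cell. The fraction of cells where the inequality fails can be reduced without increasing the dimension. Sums of the estimated inequalities then serve as cuts for the ellipsoid method.

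### 1.1 Related results

In fixed input dimension, arbitrary functions of $k$ halfspaces are learnable under every distribution [BGM+96]. In dimension $N$, Alman, Patel and Servedio [APS26] learn them in time $2^{\sqrt N(\log N)^{O(k)}}$, with no restriction on the fan-in.

Polynomial regression needs no margin. It applies under Gaussian distributions [KOS08], under product distributions [BOW10], and against a smoothed benchmark [CKK+24]. These results are agnostic, but the exponent of the running time grows with $1/\varepsilon$.

For a single neuron, perturbation does create a margin [BD02], and efficient smoothed on-line algorithms are known [BS22]. The smoothed regret bounds for general classes in [HRS21] allow adaptive adversaries, but do not give efficient algorithms for our networks. Without a bound on the fan-in, depth two ReLU networks with a ReLU output remain hard for perturbed inputs and weights, assuming local pseudorandom generators [DSV23]. To our knowledge, no earlier algorithm is polynomial in $N$, $k$ and $1/\varepsilon$ for our class under all perturbed distributions.

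Several of our tools are known. That a halfspace is characterized by its low-order correlations goes back to Chow [Cho61]. Maass and Turán [MT94] used cutting planes for on-line learning. Outlier removal for noisy halfspaces is due to Blum, Frieze, Kannan and Vempala [BFKV98], and Cohen [Coh97] combined it with the ellipsoid method. Chen, Koehler, Moitra and Yau [CKMY20] obtain cuts by weighting examples inversely to the value of the current hypothesis, as we do. Our new ingredient is the use of random grids inside cells to turn discretization errors into valid inequalities.

### 1.2 Organization of the paper

Section 2 describes the admissible hidden nodes and the features which replace them. Section 3.1 states the on-line result, Section 3.2 gives the algorithm, and Section 3.3 analyzes it. Section 3.4 treats other transfer functions at the output node. Section 4 covers the batch model, and Section 5 discusses the dependence on $\sigma$.

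## 2 The hidden nodes

We use only the following two properties of the network.

**Definition 1** *A function has* order $d$ *if it is a sum of real-valued Borel functions, each depending on at most $d$ coordinates. For $N\ge d$ and $s\geq1$, let $\mathcal F(N,d,s)$ be the class of $f:\mathbf R^N\to\{\pm1\}$ such that:*

1. *the set $\{f=1\}$ equals $\{F\ge0\}$ or $\{F>0\}$ for some $F$ of order $d$;*
2. *every axis-parallel line contains at most $s$* breakpoints *such that $f$ is constant on each of the open intervals into which they cut the line.*

**Lemma 2** *A network with a threshold output and $k$ hidden nodes of fan-in at most $d$ lies in $\mathcal F(N,d,s)$, where one may take:*

*(a) $s=kp+e(kp+1)$ if the hidden transfer functions are piecewise polynomial, with degree at most $e$ and at most $p$ knots. This gives $s=k$ for threshold gates and $s=2k+1$ for ReLUs.*

*(b) $s=2k$ for arctangent hidden nodes.*

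*(c) $s=kA$ for logistic hidden nodes whose input weights lie in $\{-A\alpha,\ldots,-\alpha,0,\alpha,\ldots,A\alpha\}$ for some real $\alpha>0$.*

*All other weights and biases are arbitrary.*

**Proof.** The weighted sum $F$ at the output node has order $d$. Restrict it to an axis-parallel line with coordinate $x$. In (a), at most $kp$ points cut the line into intervals on which $F$ either vanishes identically or has at most $e$ roots. In (b), $F'$ is rational with a numerator of degree at most $2k-2$, and Rolle's theorem applies. In (c), $F$ is a rational function of $e^{\alpha x}$ of degree at most $kA$. □

The class also contains all weighted votes of $k$ axis-parallel decision trees of depth $d$, with $s=k2^d$.

From now on fix $f\in\mathcal F(N,d,s)$ and $\sigma,\varepsilon\in(0,1]$. Let $\Lambda=C_d\lceil Ns/(\sigma\varepsilon)\rceil$, where $C_d$ is a sufficiently large integer depending only on $d$. Put
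$$\delta=\frac1\Lambda,\quad \kappa=\Lambda^d,\quad \zeta=\frac{\delta^2}{\kappa},\quad R=\Lambda^{2d+6},\quad J=(NR+1)^d,\quad \omega=\frac{\zeta^2}{4J\Lambda^2}.$$

**Cells and grids.** Write $\mathbf x=\omega(c+\xi)$, with *cell* $c\in\mathbf Z^N$ and *offset* $\xi\in[0,1)^N$. Let $f_c(\xi)=f(\omega(c+\xi))$. A cell is *in range* if $\|\omega c\|_\infty\le2\Lambda$.

The learner draws independent uniform *anchors* $a_{i,j}\in[0,1)$ for $i\in[N]$ and $j\in[R]$. For $r\in[R]^N$ let $a(r)=(a_{1,r_1},\ldots,a_{N,r_N})$. The grid of a cell consists of its points with offsets $a(r)$.

For $c$ in range, the feature vector $\chi(c,r)\in\{0,1\}^D$ has one coordinate for each $d$-element set $I\subseteq[N]$ and each possible value of $(c_I,r_I)$. The coordinate indicates whether this value is taken. Thus $\Lambda\le D\le\Lambda^{O(d^3)}$. A vector $\mathbf v\in\mathbf R^D$ defines in each such cell a function
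$$\mathbf v_c(r)=\mathbf v\cdot\chi(c,r)$$
of order $d$ on $[R]^N$.

**Lemma 3** *For every choice of anchors there is a vector $\mathbf w$ with $\|\mathbf w\|_\infty\le2\Lambda\, D!$ such that $f_c(a(r))\,\mathbf w_c(r)\ge2\Lambda$ for all $c$ in range and all $r$.*

**Proof.** The coordinates in $I$ of a grid point are determined by $(c_I,r_I)$. Hence on the grid points $F$ is a linear function of $\chi$. So are the constants, because all vectors $\chi$ have the same number of ones. There are finitely many grid points, so after a small shift and a scaling we see that the system $f_c(a(r))\,\mathbf v\cdot\chi(c,r)\ge1$ is feasible. Its coefficients lie in $\{0,\pm1\}$. By Cramer's rule it has a solution with entries at most $D!$ in absolute value. Multiply this solution by $2\Lambda$. □

We fix one such $\mathbf w$ for each labeling of the grid points.

**Functions on a grid.** Let $\mathbf E_r$ denote the average over $r\in[R]^N$. A function $u$ of order $d$ on $[R]^N$ has the Hoeffding decomposition [Hoe48]
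$$u=\sum_{|S|\le d}u_S,\qquad u_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbf E_r[u\mid r_{S'}].$$
Here $u_S$ depends only on $r_S$, and $u_\emptyset$ is the mean of $u$. Define
$$\|u\|=\sum_{|S|\le d}\mathbf E_r|u_S|,\qquad \nu(u)=\max\{|u_\emptyset|,\ \|u\|/\kappa\}.$$
We have $\mathbf E_r|u_S|\le2^{|S|}\mathbf E_r|u|$ and $\sum_{|S|\le d}2^{|S|}\le(2N+1)^d\le\kappa$. Also $\max|u_S|\le R^d\,\mathbf E_r|u_S|$. Therefore
$$\|u\|/\kappa\le\nu(u)\le\mathbf E_r|u|,\qquad \max|u|\le\kappa R^d\,\mathbf E_r|u|.\tag{1}$$
It is essential that $\kappa$ does not grow with $R$.

**Probing a grid.** Let $\tau\in(0,1)$ be a parameter chosen later. The *window* of an anchor is $W_{i,j}=a_{i,j}+[0,\tau)$, taken modulo 1. For $|S|\le d$ let
$$W(S,r)=\{\xi\in[0,1)^N:\ \xi_i\in W_{i,r_i}\text{ for all }i\in S\}.$$
This set has volume $\tau^{|S|}$, and there are at most $J$ pairs $(S,r_S)$. For $\mathbf x=\omega(c+\xi)$ with $c$ in range, define the *probe* $\psi(\mathbf x)\in\mathbf R^D$ by requiring, for all $\mathbf v$,
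$$\psi(\mathbf x)\cdot\mathbf v=\sum_{|S|\le d}\tau^{-|S|}\,\mathbf E_r\big[(\mathbf v_c)_S(r)\,\mathbf 1\{\xi\in W(S,r)\}\big].$$
Clearly
$$|\psi(\mathbf x)\cdot\mathbf v|\le\tau^{-d}\|\mathbf v_c\|.\tag{2}$$

We compare two averages of the labels:

- $A_c(S,r)$ is the average of $f_c$ over $W(S,r)$.
- $G_c(S,r)$ is the average of $f_c(a(r'))$ over all $r'\in[R]^N$ with $r'_S=r_S$.

Let $\pi_c$ be a majority sign of $f_c$ under the uniform measure. A cell is *faithful* if $|A_c(S,r)-G_c(S,r)|\le2\zeta$ for all $|S|\le d$ and all $r$. It is *pure* if $|A_c(S,r)-\pi_c|\le\zeta$ for all such $S,r$. We apply these words also to trial $t$, according to its cell $c_t$. The trial is *central* if $\|\omega c_t-\mathbf m_t\|_\infty\le\sigma\Lambda$. The cell of a central trial is in range.

**Lemma 4** *Fix a trial $t$, and take probabilities over the anchors and $\mathbf x_t$.*

*(a) The trial is central except with probability $2Ne^{-(\Lambda-1)^2/2}$. Given a cell for which it is central, the offset has density between $1-\zeta$ and $1+\zeta$.*

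*(b) The trial is faithful except with probability $J(4ds\tau/\zeta+2e^{-\Lambda})$.*

*(c) The probability that it is central but not pure is at most $\zeta$. So is the probability that it is central and pure but $f(\mathbf x_t)\ne\pi_{c_t}$.*

**Proof.** (a) Since $\omega\le\sigma$, the trial is central whenever $\|\mathbf e_t\|_\infty\le\Lambda-1$. Within a central cell, the logarithm of the Gaussian density varies by at most
$$N\omega(\sigma\Lambda+\omega)/\sigma^2\le\omega\Lambda^2\le\zeta/4.$$

(b) The cell is independent of the anchors, so fix $c$, $S$ and $r_S$. Let $B$ be the average of $f_c(\xi)$ when $\xi_i=a_{i,r_i}$ for $i\in S$ and the other coordinates are uniform.

Condition on the anchors of the coordinates in $S$. Then $G_c(S,r)$ has mean $B$, and each of the at most $NR$ remaining anchors changes it by at most $2/R$. McDiarmid's inequality [McD89] gives
$$\Pr[|G_c(S,r)-B|>\zeta]\le2\exp(-\zeta^2R/(2N))\le2e^{-\Lambda}.$$

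Next, $\mathbf E|A_c(S,r)-B|\le2\Pr[f_c(\xi)\ne f_c(\xi')]$. Here $\xi$ is uniform, and $\xi'$ results from adding, modulo 1, independent uniform elements of $[0,\tau)$ to the coordinates in $S$. Make these changes one at a time. Every intermediate point is uniform. A step can change $f_c$ only if it meets one of $s$ breakpoints or wraps around, which has probability at most $(s+1)\tau$. Hence $\mathbf E|A_c(S,r)-B|\le4ds\tau$. Markov's inequality and a union bound over the $J$ pairs prove (b).

(c) Let $\rho_c$ be the volume of $\{f_c\ne\pi_c\}$. Over the anchors, $|A_c(S,r)-\pi_c|$ has mean $2\rho_c$. Thus $c$ is impure with probability at most $2J\rho_c/\zeta$.

Two independent uniform offsets have different labels with probability $2\rho_c(1-\rho_c)\geq\rho_c$. Pass from one to the other a coordinate at a time. This bounds $\rho_c$ by the sum over $i$ of the probability that resampling coordinate $i$ of a uniform offset changes $f_c$. In a central cell we may, by (a), start from the offset of $\mathbf x_t$ instead, at the cost of a factor 2. The label can change only if $x_{t,i}$ lies within $\omega$ of a breakpoint of its line. Given the other coordinates, this has probability at most $s\omega/\sigma$. Therefore
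$$\mathbf E\big[\rho_{c_t}\mathbf 1\{t\text{ is central}\}\big]\le2Ns\omega/\sigma\le\Lambda\omega.$$
The first claim follows from $2J\Lambda\omega/\zeta\le\zeta$. For the second, purity with $S=\emptyset$ gives $\rho_c\le\zeta/2$, and the density of the offset is at most 2. □

Decreasing $\tau$ makes unfaithful cells rarer and leaves $D$ unchanged. The next lemma shows that every faithful cell gives a valid inequality for $\mathbf w$, whether or not it is pure.

**Lemma 5** *Fix the anchors and a cell $c$ for which trial $t$ is central. Let $\mu(\mathbf v)=\mathbf E[f(\mathbf x_t)\,\psi(\mathbf x_t)\cdot\mathbf v\mid c_t=c]$.*

*(a) For all $\mathbf v$, $|\mu(\mathbf v)|\le2\kappa\,\nu(\mathbf v_c)$.*

*(b) If $c$ is faithful, then $\mu(\mathbf w)\ge(1-\delta)\,\mathbf E_r|\mathbf w_c|$.*

*(c) If $c$ is pure, then $\mu(\mathbf v)\le\pi_c(\mathbf v_c)_\emptyset+\delta\,\nu(\mathbf v_c)$ for all $\mathbf v$.*

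**Proof.** The definition of $\psi$ and Lemma 4(a) give
$$\Big|\mu(\mathbf v)-\sum_{|S|\le d}\mathbf E_r\big[(\mathbf v_c)_S(r)A_c(S,r)\big]\Big|\le\zeta\|\mathbf v_c\|.$$
Part (a) follows from $|A_c|\le1$ and (1).

For (b), replace $A_c$ by $G_c$ at a further cost of $2\zeta\|\mathbf w_c\|$. Since $(\mathbf w_c)_S$ depends only on $r_S$, Lemma 3 gives
$$\sum_{|S|\le d}\mathbf E_r\big[(\mathbf w_c)_S(r)G_c(S,r)\big]=\mathbf E_r\big[\mathbf w_c(r)f_c(a(r))\big]=\mathbf E_r|\mathbf w_c|.$$
By (1), the total error is at most $3\zeta\kappa\,\mathbf E_r|\mathbf w_c|\le\delta\,\mathbf E_r|\mathbf w_c|$.

For (c), replace $A_c$ by $\pi_c$. The sum becomes $\pi_c(\mathbf v_c)_\emptyset$, and the total error is at most $2\zeta\kappa\,\nu(\mathbf v_c)\le\delta\,\nu(\mathbf v_c)$. □

## 3 An algorithm for the on-line model

The algorithm keeps a vector $\mathbf v$ fixed during a phase of trials. From the probes of the phase it builds an affine function $h$. We will show that, with high probability, $h(\mathbf w)>0$, while many mistakes force $h(\mathbf v)\le0$. In that case $h$ separates $\mathbf v$ from $\mathbf w$.

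### 3.1 Results

Let $L_A(T)$ be the number of mistakes of algorithm $A$ in the first $T$ trials. Let $L_f(T)$ be the number of these trials with $y_t\ne f(\mathbf x_t)$. We count drawing an anchor, and comparing an input coordinate with the endpoint of a cell or window, as unit steps. All other computations are on rationals of polynomial length.

**Theorem 6** *For every constant $d$ there is a randomized on-line algorithm $A$, with inputs $N,s,\sigma,\varepsilon$, and a bound*
$$M=\big(C_d\lceil Ns/(\sigma\varepsilon)\rceil\big)^{O(d^4)}$$
*such that the following holds. Let $\mathbf m_1,\mathbf m_2,\ldots\in[-1,1]^N$ be fixed in advance, and let $\mathbf x_t=\mathbf m_t+\sigma\mathbf e_t$ and $y_t$ be as in Section 1. Then for all $f\in\mathcal F(N,d,s)$ and all $T$,*
$$\mathbf E\,L_A(T)\le\varepsilon T+M\big(1+\mathbf E\,L_f(T)\big).$$
*The running time per trial is at most $M$.*

By Lemma 2, for networks with $k$ threshold, ReLU or arctangent hidden nodes, $M$ is polynomial in $N,k,1/\sigma,1/\varepsilon$ and independent of all weights.

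### 3.2 The algorithm

Put $b=D^2$. We use the central-cut ellipsoid method in the following form.

**Lemma 7** ([GLS88, Section 3.2]) *There is a deterministic polynomial-time procedure which repeatedly proposes a rational $\mathbf v\in[-2^b,2^b]^D$ and receives a nonzero rational vector $\mathbf g$. It stops after receiving at most $Q=D^{O(1)}$ vectors. When it stops, no $\mathbf z\in[-2^{b-1},2^{b-1}]^D$ satisfies*
$$\mathbf g\cdot(\mathbf z-\mathbf v)\ge2^{-2b}\|\mathbf g\|_2\tag{3}$$
*for all pairs $(\mathbf v,\mathbf g)$ of the run.*

Indeed, such a $\mathbf z$ would be the center of a ball of radius $2^{-2b}$ which survives all cuts. Centers of ellipsoids which leave the larger cube are cut off by its facets without being proposed. The vector $\mathbf w$ of Lemma 3 lies in the smaller cube.

The remaining parameters are defined in the following order:
$$H=2\kappa^2R^{2d},\qquad \eta=\frac{\delta^3}{1000\,QD^3\kappa H},\qquad \tau=\frac{\eta\zeta}{8dsJ},$$
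$$\Gamma=\kappa\tau^{-d},\qquad \beta=\frac{\delta^3}{128\,\Gamma^2H},\qquad n=\frac{6D^3}{\beta\delta}.$$
All of them and their inverses are at most $\Lambda^{O(d^4)}$. For large $C_d$, every fixed product of them is therefore negligible compared with $e^{\Lambda}$ and $2^b$. In particular, by Lemma 4(b), a trial is unfaithful with probability at most $\eta$.

---

**Initialization:** Draw the anchors. Start the procedure of Lemma 7 and let $\mathbf v$ be its first proposal. Divide the trials into phases of length $n$.

**Prediction:** If $c_t$ is in range and $(\mathbf v_{c_t})_\emptyset<0$, predict $-1$. Otherwise predict $+1$.

**Update:** At the end of a phase in which all cells were in range:

1. For each trial $t$ of the phase compute
$$\lambda_t=\frac1{1+\nu(\mathbf v_{c_t})},\qquad X_t=\lambda_t^2\,\mathbf E_r\big[\chi(c_t,r)\chi(c_t,r)^\top\big].$$
From $\mathbf v$ and $c_t$ compute a subgradient $\mathbf p_t$ at $\mathbf v$ of the seminorm $\mathbf z\mapsto\nu(\mathbf z_{c_t})$.

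2. Let $\mathcal K$ initially contain all trials of the phase, and maintain $\Sigma=2^{-5b}I+\sum_{t\in\mathcal K}X_t$. While some $t\in\mathcal K$ has $\mathrm{tr}(\Sigma^{-1}X_t)>\beta$, remove the first such $t$.

3. Form the affine function $h=\sum_{t\in\mathcal K}h_t$, where
$$h_t(\mathbf z)=\lambda_t\big(y_t\,\psi(\mathbf x_t)\cdot\mathbf z-(1-2\delta)\,\mathbf p_t\cdot\mathbf z-1\big).$$

4. If $h(\mathbf v)\le0$ and the gradient $\mathbf g$ of $h$ is nonzero, pass $\mathbf g$ to the procedure. Restart the procedure if it stops. Let $\mathbf v$ be its next proposal.

**Figure 1:** Algorithm $A$.

---

The subgradient satisfies $\mathbf p_t\cdot\mathbf v=\nu(\mathbf v_{c_t})$ and $|\mathbf p_t\cdot\mathbf z|\le\nu(\mathbf z_{c_t})$ for all $\mathbf z$. It is easy to compute, since $\nu$ is the maximum of two sums of absolute values of linear forms.

Each average $\mathbf E_r$ needed by the algorithm splits into terms involving at most $2d$ coordinates of $r$. Hence the time per trial is $\Lambda^{O(d^4)}$. The hypothesis is itself a depth two network on the cells in range, with indicators of $d$-dimensional boxes as hidden nodes.

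### 3.3 Analysis of the algorithm

For a trial whose cell is in range, let $q_t=\lambda_t\mathbf E_r|\mathbf w_{c_t}|$. By (1), $\nu(\mathbf v_{c_t})\le D2^b$. So Lemma 3 gives
$$q_t\ge2\Lambda\lambda_t\ge\Lambda/(D2^b).\tag{4}$$
The numbers $q_t$ are unknown to the learner and may differ by exponential factors. Step 2 ensures that none of them dominates their sum $q=\sum_{t\in\mathcal K}q_t$.

**Lemma 8** *Step 2 removes at most $\delta n$ trials. Afterwards $q_t\le\beta Hq$ for all $t\in\mathcal K$.*

**Proof.** Removing $t$ multiplies $\det\Sigma$ by
$$\det(I-\Sigma^{-1/2}X_t\Sigma^{-1/2})\le\exp(-\mathrm{tr}(\Sigma^{-1}X_t))\le e^{-\beta}.$$
The eigenvalues of $\Sigma$ always lie between $2^{-5b}$ and $1+nD\le2^b$. Thus there are at most $6bD/\beta=\delta n$ removals. In particular $\mathcal K$ remains nonempty.

Since $\mathbf w^\top X_t\mathbf w=\lambda_t^2\,\mathbf E_r[\mathbf w_{c_t}^2]$, inequality (1) gives
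$$q_t^2\le\mathbf w^\top X_t\mathbf w\le\kappa^2R^{2d}q_t^2.$$
By (4), $2^{-5b}\|\mathbf w\|_2^2\le D2^{-3b}\le q_t^2$ for every $t$. Now let $t\in\mathcal K$ maximize $q_t$. Then
$$q_t^2\le\mathbf w^\top X_t\mathbf w\le\beta\,\mathbf w^\top\Sigma\,\mathbf w\le2\beta\sum_{j\in\mathcal K}\mathbf w^\top X_j\mathbf w\le\beta H\sum_{j\in\mathcal K}q_j^2\le\beta Hq_t\,q.\qquad\square$$

For a phase, let $Y$ be the number of central impure trials. Let $Y'$ be the number of central pure trials with $f(\mathbf x_t)\ne\pi_{c_t}$.

**Lemma 9** *For each complete phase there is a failure event of probability at most $\delta/Q$ with the following property. Suppose that it does not occur and that $y_t=f(\mathbf x_t)$ throughout the phase. Then one of the following holds:*

*(a) The algorithm passes on a vector $\mathbf g$ for which $\mathbf z=\mathbf w$ satisfies (3).*

*(b) The algorithm passes on no vector, and makes at most $9\delta n+5\kappa Y+Y'$ mistakes in the phase.*

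**Proof.** In this proof we form $h$ with the labels $f(\mathbf x_t)$. Under the assumption of the lemma, this is the function used by the algorithm. The failure event is the union of four events.

The first is that some trial is not central. It has probability at most $2nNe^{-(\Lambda-1)^2/2}$.

The second is that the number $V$ of unfaithful trials exceeds $\delta/(20\kappa\beta H)$. By Markov's inequality its probability is at most
$$\eta n\cdot\frac{20\kappa\beta H}{\delta}=\frac{120\,\eta D^3\kappa H}{\delta^2}\le\frac{\delta}{8Q}.$$

Now condition on the anchors, the earlier phases and the cells of this phase, and assume that neither event occurs. This fixes $\mathbf v$, $\mathbf w$, $\mathcal K$ and all $\lambda_t,\mathbf p_t,q_t$. The offsets remain independent, and Lemma 5 applies to each of them. Expectations in the rest of the proof are conditional.

*The value at $\mathbf w$.* For a faithful trial, Lemma 5(b), inequality (1) and $\mathbf E_r|\mathbf w_{c_t}|\ge2/\delta$ give
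$$\mathbf E\,h_t(\mathbf w)\ge\lambda_t\big(\delta\,\mathbf E_r|\mathbf w_{c_t}|-1\big)\ge\delta q_t/2.$$
For any other trial, Lemma 5(a) gives $\mathbf E\,h_t(\mathbf w)\ge-4\kappa q_t$. By Lemma 8,
$$\mathbf E\,h(\mathbf w)\ge\delta q/2-5\kappa V\beta Hq\ge\delta q/4.$$
By (1) and (2), the random term of $h_t(\mathbf w)$ has absolute value at most $\Gamma q_t$. Moreover $\sum_{t\in\mathcal K}q_t^2\le\beta Hq^2$. Hoeffding's inequality gives
$$\Pr[h(\mathbf w)<\delta q/8]\le\exp\Big(-\frac{\delta^2}{128\,\Gamma^2\beta H}\Big)=e^{-\Lambda}.$$
This is the third event.

*The value at $\mathbf v$.* For a pure trial with cell $c$, Lemma 5(c) gives
$$\mathbf E\,h_t(\mathbf v)\le\lambda_t\big(\pi_c(\mathbf v_c)_\emptyset-(1-3\delta)\,\nu(\mathbf v_c)-1\big).$$
This is always at most $3\delta$. If the prediction differs from $\pi_c$, then $\pi_c(\mathbf v_c)_\emptyset\le0$ and it is at most $-(1-3\delta)\le-1/2$. For an impure trial, Lemma 5(a) gives $\mathbf E\,h_t(\mathbf v)\le2\kappa$.

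Let $m$ be the number of pure trials in $\mathcal K$ whose prediction differs from $\pi_{c_t}$. The random term of $h_t(\mathbf v)$ has absolute value at most $\Gamma$. By Hoeffding's inequality with deviation $\delta n$,
$$h(\mathbf v)\le-m/2+4\delta n+2\kappa Y\tag{5}$$
except with probability $\exp(-\delta^2n/(2\Gamma^2))\le e^{-\Lambda}$. This exception is the fourth event. The four probabilities sum to at most $\delta/Q$.

Suppose that none of the events occurs. If $h(\mathbf v)\le0$, then by (4)
$$\mathbf g\cdot(\mathbf w-\mathbf v)=h(\mathbf w)-h(\mathbf v)\ge\delta q/8\ge2^{-b}/(8D).$$
In particular $\mathbf g\ne0$. Applying (1) and (2) to unit vectors shows that the entries of $\psi(\mathbf x_t)$ and $\mathbf p_t$ are bounded in absolute value by $\Gamma$ and 1, respectively. Thus $\|\mathbf g\|_2\le2n\Gamma\sqrt D\le2^b/(8D)$, and (a) holds.

If $h(\mathbf v)>0$, then (5) gives $m\le8\delta n+4\kappa Y$. Every mistake occurs in a removed trial or in a trial counted by $m$, $Y$ or $Y'$. With Lemma 8 this gives (b). □

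**Proof of Theorem 6.** Call a complete phase *spoiled* if its failure event occurs or it contains a trial with $y_t\ne f(\mathbf x_t)$. The number $Z$ of spoiled phases among the first $T$ trials satisfies
$$\mathbf E\,Z\le\frac{\delta T}{Qn}+\mathbf E\,L_f(T).$$
By Lemmas 7 and 9, every run of the ellipsoid procedure which stops has received a vector from a spoiled phase. Hence at most $Q(1+Z)$ phases pass on a vector.

Charge $n$ mistakes to each of these phases, to each spoiled phase, and to the last incomplete phase. Lemma 9(b) applies to all other phases. By Lemma 4(c), $\mathbf E\,Y\le\zeta n$ and $\mathbf E\,Y'\le\zeta n$ in every phase. Summing the nonnegative bound of Lemma 9(b) over all complete phases, we obtain
$$\mathbf E\,L_A(T)\le n(Q+1)(1+\mathbf E\,Z)+(9\delta+6\kappa\zeta)T\le n(Q+1)\big(1+\mathbf E\,L_f(T)\big)+12\delta T.$$
Finally $12\delta\le\varepsilon$ and $n(Q+1)=\Lambda^{O(d^4)}$. □

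### 3.4 Other transfer functions at the output node

**Corollary 10** *Let the inputs be as in Theorem 6. Let $y_t=\phi(F(\mathbf x_t))$, where $F$ is the weighted sum at the output node of a network from Lemma 2 and $\phi:\mathbf R\to[0,1]$ is an unknown nondecreasing function. Then an on-line algorithm with time $O(M/\varepsilon)$ per trial achieves $\mathbf E\sum_{t\le T}|\hat y_t-y_t|\le2\varepsilon T+M$.*

**Proof.** Let $\ell=\lceil1/\varepsilon\rceil$. For $j\in[\ell]$, the set $\{\phi(F)\ge j/\ell\}$ is empty, everything, or of the form $\{F\ge\theta\}$ or $\{F>\theta\}$. By the proof of Lemma 2 it defines a member of $\mathcal F(N,d,s)$. Run one copy of $A$ for each $j$, and predict the fraction of copies which answer $+1$. The absolute error is at most $1/\ell$ plus the fraction of copies which err. □

## 4 Conversion to the batch model

For a distribution $\mathcal D$ on $\mathbf R^N\times\{\pm1\}$, let $\mathrm{err}(f)=\Pr_{\mathcal D}[f(\mathbf x)\ne y]$.

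**Theorem 11** *Let $d$ be constant, let $M$ be as in Theorem 6, and suppose that the input marginal of $\mathcal D$ is $\sigma$-perturbed. From $\lceil M/\varepsilon\rceil$ examples, in time $O(M^2/\varepsilon)$, one can compute a hypothesis $\hat f$ with*
$$\mathbf E\,\mathrm{err}(\hat f)\le2\varepsilon+M\inf_{f\in\mathcal F(N,d,s)}\mathrm{err}(f).$$
*In particular, the expected error is at most $2\varepsilon$ when the labels come from a member of $\mathcal F(N,d,s)$.*

**Proof.** Run $A$ on $T=\lceil M/\varepsilon\rceil$ examples and return the hypothesis used in a uniformly random trial. The hypothesis of trial $t$ is independent of example $t$, so $\mathbf E\,\mathrm{err}(\hat f)=\mathbf E\,L_A(T)/T$.

We may generate the sample by drawing all $\mathbf m_t$ first, then the perturbations, and then each $y_t$ from its conditional distribution given $\mathbf x_t$. Apply Theorem 6 given the $\mathbf m_t$, average over them, and use $\mathbf E\,L_f(T)=T\,\mathrm{err}(f)$. □

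## 5 The dependence on the perturbation

For the full class $\mathcal F(N,d,s)$, a polynomial dependence on $1/\sigma$ is necessary.

**Proposition 12** *Any algorithm satisfying the mistake bound of Theorem 6 for $N=2$, $d=s=1$ and $\varepsilon=1/4$ has $M=\Omega(1/\sigma)$.*

**Proof.** Let $\mathbf m_t=(30\sigma t,30\sigma t)$ for $1\le t\le T=\lfloor1/(30\sigma)\rfloor$, and choose independent random signs $\theta_t$. There is a continuous, strictly increasing function $u$ with $u(x)=x+5\sigma\theta_t$ whenever $|x-30\sigma t|\le5\sigma$. The sign of $x_2-u(x_1)$ lies in $\mathcal F(2,1,1)$. It labels $\mathbf x_t$ with $-\theta_t$ with probability at least $0.99$. The prediction in trial $t$ is independent of $\theta_t$. So for some choice of the signs, the expected number of mistakes is at least $0.49\,T$. □

For networks with few hidden nodes this argument does not apply. There, a much better dependence on $\sigma$ by means of statistical queries would prove a circuit lower bound.

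**Proposition 13** *Suppose that for some constant $C$ a statistical query algorithm learns networks with $k$ threshold hidden nodes of fan-in one, to error $1/4$, under every $\sigma$-perturbed distribution. Suppose that it uses at most $K=(2Nk)^C\sigma^{-1/4}$ queries, each of tolerance $1/K$. Then depth two threshold circuits with arbitrary weights need $2^{\Omega(\ell)}$ gates to compute the inner product modulo 2 of two $\ell$-bit vectors.*

**Proof.** Consider such a circuit on inputs $\mathbf u,\mathbf z\in\{0,1\}^\ell$, with $k\le2^\ell$ bottom gates. We count a direct wire to the top gate as a bottom gate. Gate $j$ tests whether $\alpha_j(\mathbf u)+\beta_j(\mathbf z)\ge0$ for affine functions $\alpha_j,\beta_j$.

Let $N=k$, and let $m_j(\mathbf z)$ be $2^{-\ell}$ times the rank of $\beta_j(\mathbf z)$ among the distinct values of $\beta_j$. For fixed $\mathbf u$, gate $j$ is a threshold function of $m_j(\mathbf z)$. We place its threshold at an odd multiple of $2^{-\ell-1}$. With $\sigma=2^{-\ell}/\ell$, the perturbation changes some gate with probability at most $2ke^{-\ell^2/8}$.

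Thus, up to this probability, we can simulate perturbed examples of the network from uniform examples of the parity given by $\mathbf u$. If $K\le2^{\ell/3}$ and $\ell$ is large, we learn parities to error $1/4+o(1)$ with $K$ queries of tolerance $1/(2K)$. This requires $K\ge2^{\ell/3-O(1)}$ [BFJ+94]. In either case $(2k^2)^C\ge2^{\ell/12-O(\log\ell)}$. □

We know of no superpolynomial lower bound for these circuits; see [KW16] for polynomial bounds.

## 6 Conclusion

Under an inverse-polynomial Gaussian perturbation of bounded inputs, depth two networks with constant fan-in and threshold or ReLU hidden nodes can be learned in polynomial time, whatever their weights. The proof separates two resolutions. The grid determines the dimension of the linear problem, while the much narrower windows determine how often its inequalities are wrong.

We have not settled the problem for unperturbed inputs, which remains open even for $d=1$. Our on-line analysis also needs the points $\mathbf m_t$ to be independent of the anchors, so it does not cover an adversary who chooses them after seeing the predictions. Finally, the exponent $O(d^4)$ is large, and it would be good to bring it down to the $O(d)$ of [AKMW96].
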